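# Generative Models from Logarithmically Many Lossy Looks, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossy measurements can determine a distribution of images even when they determine no single image. We ask how much must be measured per image for the distribution to be learned efficiently. Suppose each training image lies in the unit ball of $\mathbb R^n$ and is seen only through $m$ conditionally independent unbiased estimates, or *looks*, with covariance at most a known $\sigma^2I$. The noise may otherwise be unknown, heavy-tailed and image-dependent. For any fixed $\eta>0$, we show that $m=O((1+\sigma^2/\epsilon^2)\log(N/\epsilon))$ looks suffice to learn every distribution in time polynomial in $n$, $m$, $N$ and $1/\epsilon$. The 1-Wasserstein error is at most $\epsilon$ plus $1+\eta$ times the error of the best $N$-point approximation. In particular, for bounded pixels and root-mean-square error, it suffices to observe $O(\epsilon^{-2}\log(N/\epsilon))$ random pixels of each image, whatever the resolution. With $o(\epsilon^{-2}\log N)$ pixels, every method needs $N^{\omega(1)}$ images in the worst case.

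## 1 Introduction

Generative models are usually trained on complete data, while many sensors supply only fragments. AmbientGAN [Bora et al. (2018)] trains a generator by comparing real measurements with simulated ones. Its authors proved that three measurement processes identify the underlying distribution. Their one finite-sample guarantee, for randomly blocked pixels in total variation, needs exponentially many images in the number of pixels and assumes that the training game is solved exactly.

This leaves two questions. How much must be measured of each image? And can the distribution then be found efficiently?

An arbitrary high-dimensional distribution cannot be learned from few samples, even clean ones, so we need a benchmark. We use the best approximation by $N$ images, which is at least as good as storing any $N$ clean samples. If those $N$ images were *known*, a number of looks logarithmic in $N$ would suffice to find a nearly closest one to a new image. We show that the same order of looks suffices when they are unknown, and that learning then takes polynomial time.

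**Theoretical results.** Theorem 5.1 holds for every distribution on the unit ball and every source of conditionally independent unbiased looks with bounded covariance. It assumes no separation, smoothness, low rank or finite support. The learner uses no information about the noise beyond the covariance bound. It returns a generative model and a rule for restoring individual images.

Theorem 5.2 applies this to blocked pixels, invertible blur with Gaussian noise, non-Gaussian compressed sensing, repeated bounded linear measurements, and finite-output channels with bounded likelihood ratios. Theorem 5.3 shows that the number of observed pixels is optimal up to a constant factor when $1/\epsilon$ is at most polynomial in $N$. Corollary 5.4 compares lossy and clean data directly. If any estimator learns all distributions on a closed subset of the ball from $s$ clean samples, then our algorithm nearly matches its 1-Wasserstein error with logarithmically many looks, at cost polynomial in $s$, $n$ and $1/\epsilon$.

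**Scope.** The exponent of our polynomial is very large and depends on $\eta$. The learned distribution has finite support, and the guarantees are in Wasserstein distance. We do not analyze gradient-based adversarial training, and we report no experiments.

## 2 Related Work

Learning from corrupted data has been developed for diffusion models [Daras et al. (2023)], and identifiability has been studied by [Tachella et al. (2023)]. Independent unbiased copies of an image are the data used by Noise2Noise [Lehtinen et al. (2018)].

Population recovery [Moitra & Saks (2013); Polyanskiy et al. (2017)] learns the probabilities of exact strings from erased samples. Its exponent grows as the fraction of observed coordinates vanishes. We allow approximate locations, and the number of observed coordinates can be independent of $n$. Clustering of Gaussian mixtures with missing entries is studied by [Even (2026)].

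Repeated looks also occur in mixture learning. The algorithms of [Rabani et al. (2014); Li et al. (2015)] learn mixtures of arbitrary discrete distributions at a cost exponential in the number of components. For mixtures of $N$ regressions observed in batches, [Kong et al. (2020a)] use batches of size about $\sqrt N$. [Kong et al. (2020b)] reach size $O(\log N)$ at quasi-polynomial cost. For fixed accuracy, we obtain logarithmic batches at polynomial cost in both problems, under the likelihood-ratio and moment bounds of Section 4.

The closest algorithms use implicit moment tensors. [Liu & Li (2022)] introduced the method, and [Diakonikolas & Kane (2025)] generalized it. It has recently given polynomial-time learners for finite spherical Gaussian mixtures [Tuan & Hiep (2026)] and for finite mixtures of regressions with Gaussian design [Cao et al. (2026)]. The latter needs only one projection per sample, a case we do not cover. These two results use the Gaussian form of the observations and a finite number of components. We assume neither.

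We borrow several ideas:

- Compressing moments one order at a time comes from the preceding works, and the resulting objects are tensor trains [Oseledets (2011)].
- Thresholding a projected tensor estimate appears in [Liu & Li (2022)].
- Refining and pruning centers across scales appears in [Diakonikolas & Kane (2020); Cao et al. (2026)].
- Rounding a tensor by Gaussian contractions is in the spirit of [Barak et al. (2015)].
- Our restoration rule is a median tournament, as in [Lugosi & Mendelson (2019)].

The main new ingredient is the filter of Lemma A.2. It runs inside the compression and controls arbitrary distant images under unknown noise. It rests on a small-ball inequality whose exponent does not deteriorate with the degree, unlike the general bound of [Carbery & Wright (2001)]. Anti-concentration for multilinear forms is also used in smoothed analysis [Bhaskara et al. (2014)].

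## 3 Notation and our approach

We write $p_x^r$ for the real distribution and $p_x^g$ for the generated one. The Euclidean norm of a vector or tensor is $|\cdot|$, and $B(c,r)$ is a closed ball. Unless stated otherwise, $p_x^r$ is supported on $B(0,1)\subset\mathbb R^n$.

Each *example* is produced independently as follows. A hidden state $\omega$ is drawn, which determines an image $X\sim p_x^r$. Given $\omega$, the *looks* $Y_1,\dots,Y_m\in\mathbb R^n$ are independent, with

$$\mathbb E[Y_j\mid\omega]=X,\qquad \operatorname{Cov}(Y_j\mid\omega)\preceq\sigma^2I .$$

We call $\sigma$ the noise level. The learner sees only the looks.

Let $W_q$ be the Wasserstein distance of order $q\ge1$, and set

$$Q_{q,N}=\min_{1\le |S|\le N}\big(\mathbb E\operatorname{dist}(X,S)^q\big)^{1/q}.$$

This is the $W_q$ distance from $p_x^r$ to the nearest distribution with at most $N$ atoms. Running time counts operations on real numbers. Elementary functions, Gaussian and uniform sampling, and symmetric eigendecomposition are treated as polynomial-time primitives.

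Our approach starts from a center $c$ near a group of images of non-negligible mass. Tensor products of looks estimate powers of $X-c$ without bias. We compress these powers into $d$ features, one order at a time, up to logarithmic order. The features yield a direction correlated with the mean of the group. A constant number of steps in such directions improves the center by a constant factor, and we repeat at the next scale.

The difficulty is that distant images dominate high moments, and a few looks cannot in general reveal the distance to $c$. We therefore filter examples by the inner product of two independent estimates of the current features. For nearby images this product is of order $\sqrt d$, up to factors independent of $d$. Images with much larger features rarely pass the test. The filtered second-moment matrix then has trace of order $\sqrt d$, so its eigenvalues beyond the $d$-th are of order $1/\sqrt d$. This square-root saving lets a polynomial $d$ suffice at every order.

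## 4 Measurement Models

The first two models are from [Bora et al. (2018)] and use one measurement per image. The other three use $m$ measurements that are independent given the image. All numerical bounds below are known to the learner.

**Block-Pixels.** Here $x\in[-n^{-1/2},n^{-1/2}]^n$, so Euclidean distance is root-mean-square error for pixels in $[-1,1]$. Each coordinate is independently replaced by zero with known probability $p<1$. The mask need not be observed.

**Convolve+Noise.** We observe $Kx+\nu\xi$ with $\xi\sim\mathcal N(0,I)$. The noise size $\nu$ and the operator $K$ are known, and $K$ has smallest singular value $\lambda>0$.

**Random-Rows.** We observe $a$ and $y=\langle a,x\rangle+\zeta$. Given $x$, we have $\mathbb Eaa^\top=I$ and $\mathbb E\langle a,v\rangle^4\le\kappa$ for all unit $v$. Given $(a,x)$, the noise $\zeta$ has mean zero and variance at most $\nu^2$. The laws of $a$ and $\zeta$ are otherwise unknown.

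**Bounded-Linear.** We observe a random matrix $A$, independent of $x$, and a vector $y$ with $\mathbb E[y\mid A,x]=Ax$ and $\mathbb E[|y|^2\mid A,x]\le1$. The matrix $H=\mathbb EA^\top A$ is known. Errors are measured in the seminorm $|H^{1/2}x|$. After scaling, this includes Keep-Patch, Block-Patch and tomography with known angles.

**Finite-Output.** Each measurement is a symbol in $\{1,\dots,n\}$ with unknown law $P_x\le\kappa\pi$, where $\pi$ is a known positive probability vector. Parameters such as patch locations may be hidden. The object to be learned is the distribution of $P_X$. Errors are measured in the norm $(\sum_yP(y)^2/\pi(y))^{1/2}$, which dominates the $\ell_1$ norm.

## 5 Theoretical Results

Throughout, $N\ge1$, $\epsilon,\delta\in(0,1/2]$ and $L=\log(N/(\epsilon\delta))$. All proofs are in Appendix A.

**Theorem 5.1.** For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $p_x^r$ be any distribution on $B(0,1)$, and suppose examples have noise level $\sigma$ and

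$$m\ge C(1+\sigma^2/\epsilon^2)L$$

looks. Given $N,\epsilon,\delta,\sigma$, an algorithm uses $\operatorname{poly}(n)(N/(\epsilon\delta))^C$ examples and time polynomial in this number and $m$. It returns a finitely supported distribution $p_x^g$ and a polynomial-time restoration rule $(Y_1,\dots,Y_m)\mapsto\widehat X$.

For every set $S$ of at most $N$ points, unknown to the algorithm, the following hold with probability at least $1-\delta$ over training.

1. On a new example, $|X-\widehat X|\le(1+\eta)\operatorname{dist}(X,S)+\epsilon$ with probability at least $1-\delta$.
2. There is a coupling of $X\sim p_x^r$ and $X^g\sim p_x^g$ under which $|X-X^g|\le(1+\eta)\operatorname{dist}(X,S)+\epsilon$ with probability at least $1-\delta$.

In particular, for each $q\ge1$, with probability at least $1-\delta$,

$$W_q(p_x^g,p_x^r)\le(1+\eta)Q_{q,N}+\epsilon+2\delta^{1/q}.$$

The next theorem translates the condition on looks into conditions on measurements.

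**Theorem 5.2.** Fix $\eta\in(0,1)$. For a constant $C$ depending only on $\eta$, conclusions 1 and 2 hold in the models of Section 4 under the conditions below, with distances as specified there. The number of examples and the time are polynomial in the size of an example, $n$, $N$, $1/\epsilon$, $1/\delta$ and, where present, $\kappa$.

| Model | Sufficient condition |
|---|---|
| Block-Pixels | $(1-p)n\ge CL/\epsilon^2$ |
| Convolve+Noise | $\nu^2\le\lambda^2\epsilon^2/(CL)$ |
| Random-Rows | $m\ge C(\kappa+\nu^2)L/\epsilon^2$ |
| Bounded-Linear | $m\ge CL/\epsilon^2$ |
| Finite-Output | $m\ge C\kappa(L+\log\kappa)/\epsilon^2$ |

For example, suppose images are outputs of an unknown $\Lambda$-Lipschitz generator, $\Lambda\ge1$, on the unit ball of $\mathbb R^k$. Its range has an $\epsilon$-cover of size $(1+2\Lambda/\epsilon)^k$. Thus $O(k\epsilon^{-2}\log(\Lambda/\epsilon))$ pixels per image give $W_1$ error $O(\epsilon)$ in time $\operatorname{poly}(n)(\Lambda/\epsilon)^{O(k)}$. The factor $k\log(\Lambda/\epsilon)$ is the one that appears in compressed sensing with a *known* generator [Bora et al. (2017)].

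With fewer pixels, even unlimited computation does not help.

**Theorem 5.3.** Let $\ell=\lfloor\log_2N\rfloor$ exceed an absolute constant, let $\epsilon\le1/15$, and let $n\ge\ell/(100\epsilon^2)$. Suppose an estimator uses $s$ Block-Pixels measurements and has $W_1$ error at most $3\epsilon$, with probability at least $2/3$, for every distribution on at most $N$ images. Then

$$s\ge\frac13\left(\frac{\ell}{6000\,\epsilon^2(1-p)n}\right)^{\ell/10}.$$

Hence $(1-p)n=o(\epsilon^{-2}\log N)$ forces $s=N^{\omega(1)}$. The proof of Theorem 5.2 turns one such measurement into $m$ looks with $m/\sigma^2=(1-p)n$. So the term $\sigma^2\epsilon^{-2}\log N$ in Theorem 5.1 is necessary as well.

Finally, the benchmark is not specific to estimators that memorize their data.

**Corollary 5.4.** Let $\mathcal M\subset B(0,1)$ be closed. Suppose some estimator has expected $W_1$ error at most $\Delta$ from $s\ge1$ clean samples, for every distribution on $\mathcal M$. It may know $\mathcal M$ and take unlimited time. Then, for fixed $\eta$, our algorithm learns every distribution on $\mathcal M$ to $W_1$ error $(1+\eta)\Delta+\epsilon$ with probability at least $1-\epsilon$. It uses $m=O((1+\sigma^2/\epsilon^2)\log(s/\epsilon))$ looks per image and time polynomial in $n,m,s,1/\epsilon$, and it does not need to know $\mathcal M$.

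## 6 Conclusion

Given unbiased looks with bounded covariance, a distribution can be learned in polynomial time from the same order of looks used to recognize an image in a known collection. It remains open to obtain a practical exponent and to remove the likelihood-ratio bound for general channels.

## Appendix A

We write $\mu=p_x^r$, and $\mathbb E_A$ for expectation conditional on $A$. Every step of the algorithm uses fresh examples and fresh randomness.

### A.1 A small-ball inequality

**Lemma A.1.** Let $V_1,\dots,V_k$ be independent random vectors with arbitrary means and covariances at most $I$. Let $\widetilde V_j=V_j+\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. If $F$ is a real multilinear form in $\widetilde V_1,\dots,\widetilde V_k$ with $\mathbb EF^2>0$, then for all $B>0$,

$$\mathbb P(|F|\le B)\le13^k\big(B^2/\mathbb EF^2\big)^{1/4}.$$

*Proof.* First consider one vector $\widetilde V$ and a matrix $A\ne0$. Put $M^2=\mathbb E|A\widetilde V|^2$. We claim that

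$$\mathbb P(|A\widetilde V|\le yM)\le4y^{2/3}\qquad(y>0).\tag{1}$$

Normalize so that the squared singular values $\lambda_i$ of $A$ sum to one. Conditioning on $V$ and integrating the Gaussian gives

$$\mathbb P(|A\widetilde V|\le r)\le e^{1/2}\,\mathbb Ee^{-|A\widetilde V|^2/(2r^2)}\le e^{1/2}\prod_i(1+\lambda_i/r^2)^{-1/2}\le2r.$$

Let $b=|A\,\mathbb EV|$. Then $\mathbb E|A\widetilde V-A\,\mathbb EV|^2\le2$ and $M^2\le b^2+2$.

If $b\le2$, the probability in (1) is at most $\min(1,2\sqrt6\,y)\le4y^{2/3}$.

If $b>2$, then $M^2\le3b^2/2$. We may assume $y<1/3$, since (1) is trivial otherwise. Then $yM<b/2$. By Chebyshev's inequality, the probability is at most

$$\min(2yM,\,8/b^2)\le(2yM)^{2/3}(8/b^2)^{1/3}\le(48y^2)^{1/3}.$$

This proves (1). Integrating it yields

$$\mathbb E\big(|A\widetilde V|/M\big)^{-1/2}\le1+4\int_1^\infty z^{-4/3}\,dz=13.$$

Now put $F_j^2=\mathbb E[F^2\mid\widetilde V_1,\dots,\widetilde V_j]$ with $F_j\ge0$. Given the first $j-1$ vectors, $F_j^2$ is a positive semidefinite quadratic form in $\widetilde V_j$ with mean $F_{j-1}^2$. By induction, every $F_j$ is almost surely positive and

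$$\mathbb E[F_j^{-1/2}\mid\widetilde V_1,\dots,\widetilde V_{j-1}]\le13F_{j-1}^{-1/2}.$$

Thus $\mathbb E|F|^{-1/2}\le13^k(\mathbb EF^2)^{-1/4}$. Markov's inequality finishes the proof. □

### A.2 The filter

In Sections A.2 and A.4, the hidden vector is called $U$ and is not restricted to the unit ball. Its looks $V_j$ have noise level $1$.

**Lemma A.2.** Let $\Psi:(\mathbb R^n)^{\otimes k}\to\mathbb R^D$ have orthonormal rows, with $k\ge1$, and put $\psi=\Psi U^{\otimes k}$. From $10k$ looks of one example and ten evaluations of $\Psi$ on product tensors, one can compute a random matrix $Z$ such that

$$\Sigma:=\mathbb EZ=\mathbb E[w\,\psi\psi^\top],\qquad \operatorname{tr}\Sigma\le e^{13k}\sqrt D,\qquad \mathbb E\|Z\|_F^2\le e^{28k}D^2 .$$

Here $w=w(\omega)\in[0,1]$, and $w\ge1/2$ whenever $|U|\le1$.

*Proof.* Add independent standard Gaussian noise to the looks and divide them into ten blocks of length $k$. Applying $\Psi$ to the tensor product of each block gives $\psi_1,\dots,\psi_{10}$. Set $B=3\cdot4^k\sqrt D$ and

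$$Z=\psi_9\psi_{10}^\top\prod_{i=1}^4\mathbb I\big(|\langle\psi_{2i-1},\psi_{2i}\rangle|\le B\big).$$

Condition on $\omega$, and let $w$ be the probability that all four tests pass. The $\psi_i$ are independent with mean $\psi$, so $\mathbb E[Z\mid\omega]=w\psi\psi^\top$.

Define $M=\Psi(I+UU^\top)^{\otimes k}\Psi^\top$ and $f=\|M\|_F>0$. Each noised look has second-moment matrix between $I+UU^\top$ and $2(I+UU^\top)$. Hence

$$M\preceq\mathbb E[\psi_i\psi_i^\top\mid\omega]\preceq2^kM .$$

It follows that each tested inner product has conditional second moment between $f^2$ and $4^kf^2$.

If $|U|\le1$, then $f\le2^k\sqrt D$. Each test then fails with probability at most $1/9$, so $w\ge5/9$.

For arbitrary $U$, each tested inner product is multilinear in $2k$ noised looks. Lemma A.1, applied to the four independent tests, gives

$$w\le13^{8k}B^2/f^2,\qquad\text{and so}\qquad w\le\sqrt w\le13^{4k}B/f .$$

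Since $M\succeq\psi\psi^\top$, we have $|\psi|^2\le f$. Therefore $\operatorname{tr}\Sigma\le13^{4k}B\le e^{13k}\sqrt D$. Finally,

$$\mathbb E[\|Z\|_F^2\mid\omega]\le w\,4^k(\operatorname{tr}M)^2\le4^kD\,wf^2\le e^{28k}D^2 .\qquad\square$$

### A.3 Rounding a tensor

**Lemma A.3.** Fix $\gamma\in(0,1)$, and let $T$ be an order-$t$ tensor with $|T|=1$ and $t\ge2$. Choose $j$ uniformly from $\{1,\dots,t\}$. Contract every slot except $j$ with an independent standard Gaussian vector, obtaining a vector $z$. Output $v=\pm z/|z|$ with a random sign, or any unit vector if $z=0$.

For each unit vector $h$ with $|\langle T,h^{\otimes t}\rangle|\ge\gamma^t$,

$$\mathbb P(\langle v,h\rangle\ge\gamma/2)\ge e^{-O_\gamma(t)}.$$

*Proof.* Put $\rho^2=2/\gamma^2$ and $J=I+\rho^2hh^\top$, and define

$$f(j)=\langle T,(J^{\otimes j}\otimes I^{\otimes(t-j)})T\rangle .$$

This sequence is nondecreasing, with $f(0)=1$ and $f(t)\ge(\rho\gamma)^{2t}=2^t$. Fix $j$ with $f(j)\ge2f(j-1)$.

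Let $\mathbb P_0$ be the law of the Gaussian vectors. Let $\mathbb P_1$ shift those in slots $1,\dots,j-1$ by $\rho h$. The shifted vectors have second-moment matrix $J$, so

$$\mathbb E_1|z|^2=f(j-1),\qquad\rho^2\,\mathbb E_1\langle z,h\rangle^2=f(j)-f(j-1)\ge f(j-1).$$

For the event $G=\{2\rho^2\langle z,h\rangle^2>|z|^2\}$, this implies

$$\mathbb E_1[\langle z,h\rangle^2\,\mathbb I(G)]\ge\frac{f(j-1)}{2\rho^2}\ge\frac1{2\rho^2}.$$

The likelihood ratio $d\mathbb P_1/d\mathbb P_0$ has fourth moment at most $e^{6\rho^2t}$ under $\mathbb P_0$. Also $\mathbb E_0\langle z,h\rangle^4\le3^t$. This follows by induction on the number of slots, using

$$\mathbb E\Big(\sum_i g_iF_i\Big)^4=3\,\mathbb E\Big(\sum_iF_i^2\Big)^2\le3\Big(\sum_i\|F_i\|_{L^4}^2\Big)^2$$

for standard Gaussians $g_i$ independent of the $F_i$. Hölder's inequality with exponents $4,2,4$ now gives

$$\mathbb P_0(G)\ge(2\rho^2)^{-4}e^{-6\rho^2t}9^{-t}.$$

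On $G$ we have $|\langle z,h\rangle|>\gamma|z|/2$. Choosing the correct slot and sign costs a factor $1/(2t)$. □

### A.4 Finding a direction

**Lemma A.4.** For each $\beta\in(0,1)$ there is $\chi>0$ such that the following holds, with implicit constants depending only on $\beta$. Let $t\ge2$ be even. Suppose $|U|\le e^t$ always, and examples have $10t$ looks with noise level $1$. An algorithm using $\operatorname{poly}(n)e^{O(t)}$ examples and time outputs a unit vector $v$ with this property.

Let $A$ be any event determined by $\omega$ such that $\mathbb P(A)\ge e^{-t}$, $|U|\le1$ on $A$, and $|\mathbb E_AU|\ge\beta$. Then

$$\mathbb P\big(\langle v,\mathbb E_AU\rangle\ge\chi|\mathbb E_AU|\big)\ge e^{-O(t)}.$$

*Proof.* We use the following consequence of Weyl's inequality. Suppose $\Sigma\succeq0$, and $\widehat\Sigma$ is symmetric and within $\tau$ of $\Sigma$ in operator norm. Let $\Pi^\perp$ project onto the orthogonal complement of the top $d$ eigenvectors of $\widehat\Sigma$, with $\Pi^\perp=0$ if the dimension is at most $d$. Then

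$$\|\Pi^\perp\Sigma\Pi^\perp\|_{\rm op}\le\operatorname{tr}\Sigma/d+2\tau.\tag{2}$$

*Step 1: reduce the dimension.* The matrix $V_1V_2^\top$ is unbiased for $\mathbb EUU^\top$, and $\mathbb E\|V_1V_2^\top\|_F^2\le(e^{2t}+n)^2$. Average and symmetrize $\operatorname{poly}(n)e^{O(t)}$ copies. With probability at least $3/4$, the error is at most $\tau_0=\beta^2e^{-t}/12$.

Keep the top $\lceil e^{2t}/\tau_0\rceil$ eigenvectors. By (2), the discarded part of $\mathbb E_AU$ has squared norm at most $3\tau_0e^t=\beta^2/4$. The retained part therefore has at least half the norm of $\mathbb E_AU$.

Project all looks onto the retained space, which does not increase the noise level. At the cost of halving $\chi$, we may now assume that the dimension is $n'=e^{O(t)}$ and that $|\mathbb E_AU|\ge b:=\beta/2$.

*Step 2: compress the powers.* Set

$$\tau_1=\big(b^t/(2t)\big)^4,\qquad\tau=e^{-t}\tau_1/6,\qquad d=\lceil e^{26t}n'/\tau^2\rceil=e^{O(t)}.$$

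We construct maps $\Phi_k$ on $(\mathbb R^{n'})^{\otimes k}$ with at most $d$ orthonormal rows, starting from $\Phi_0=1$.

For $k=1,\dots,t$, apply Lemma A.2 to $\Psi_k=\Phi_{k-1}\otimes I$, which has at most $dn'$ rows. Call the resulting mean $\Sigma_k$. By Chebyshev's inequality, the symmetrized average of $e^{O(t)}$ copies of $Z$ is within $\tau$ of $\Sigma_k$, except with probability $1/(4t)$. Let $O_k$ have the top $d$ eigenvectors of this average as columns, or all of them if there are fewer. Put $\Phi_k=O_k^\top\Psi_k$.

This recursion evaluates $\Phi_k$ on any product tensor in time $e^{O(t)}$. With probability at least $1/2$, all estimates in Steps 1 and 2 are accurate. Assume that they are.

Let $a_k=(I-O_kO_k^\top)\Psi_kU^{\otimes k}$. We have $\operatorname{tr}\Sigma_k/d\le e^{13t}\sqrt{n'/d}\le\tau$. Also $w\ge1/2$ on $A$. Hence (2) gives

$$\|\mathbb E_Aa_ka_k^\top\|_{\rm op}\le2e^t\cdot3\tau=\tau_1 .$$

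Since $|a_k|\le1$ on $A$, this matrix has trace at most one, and so Frobenius norm at most $\sqrt{\tau_1}$. Let primes denote an independent copy conditioned on $A$. Then

$$\big|\mathbb E_A[a_k\otimes U^{\otimes(t-k)}]\big|^2=\mathbb E_A\big[\langle a_k,a_k'\rangle\langle U,U'\rangle^{t-k}\big]\le\big(\mathbb E_A\langle a_k,a_k'\rangle^2\big)^{1/2}=\|\mathbb E_Aa_ka_k^\top\|_F\le\sqrt{\tau_1}.$$

The orthogonal projections $\Pi_k=\Phi_k^\top\Phi_k$ satisfy

$$I-\Pi_t=\sum_{k=1}^t(\Pi_{k-1}\otimes I-\Pi_k)\otimes I^{\otimes(t-k)}.$$

Moreover, $(\Pi_{k-1}\otimes I-\Pi_k)U^{\otimes k}=\Psi_k^\top a_k$, and $\Psi_k^\top$ is an isometry. Therefore

$$\big|(I-\Pi_t)\,\mathbb E_AU^{\otimes t}\big|\le t\,\tau_1^{1/4}=b^t/2.\tag{3}$$

*Step 3: round.* Let $h=\mathbb E_AU/|\mathbb E_AU|$. As $t$ is even, Jensen's inequality gives $\langle\mathbb E_AU^{\otimes t},h^{\otimes t}\rangle\ge b^t$. Combining this with (3) and $|\mathbb E_AU^{\otimes t}|\le1$, we get $|\Phi_th^{\otimes t}|\ge b^t/2$.

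Some row $T$ of $\Phi_t$ thus satisfies

$$|\langle T,h^{\otimes t}\rangle|\ge b^t/(2\sqrt d)\ge\gamma^t,$$

for a constant $\gamma\in(0,1)$ depending only on $\beta$. Choose a row uniformly at random and apply Lemma A.3. The contraction takes $n'$ evaluations of $\Phi_t$. The conclusion follows with $\chi=\gamma/4$. None of the steps depends on $A$. □

### A.5 Listing the means of all heavy sets

We return to images $X$ in the unit ball.

**Lemma A.5.** Fix $\beta\in(0,1)$. Let $t\ge2$ be even and $e^{-t}\le\epsilon\le R$. Suppose examples have $10t$ looks with noise level $\epsilon$. Given $c\in B(0,1)$, an algorithm using $\operatorname{poly}(n)e^{O_\beta(t)}$ examples and time outputs $e^{O_\beta(t)}$ points of $B(0,1)$.

With probability at least $1-e^{-3t}$, simultaneously for all Borel sets $A\subset B(c,R)$ with $\mu(A)\ge e^{-t}$, some output point is within $\beta R$ of $\bar x_A:=\mathbb E[X\mid X\in A]$.

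*Proof.* Let $\chi$ be the constant of Lemma A.4 for the parameter $\beta/12$. Put $r=\chi\beta R/4$ and $J=\lceil(R/r)^2\rceil$, so that $J$ depends only on $\beta$.

Start at $c_0=c$. Given $c_i$, apply Lemma A.4 to $U=(X-c_i)/(3R)$, using the looks $(Y_j-c_i)/(3R)$. These have noise level at most $1$, and $|U|\le e^t$. If the output is $v$, let $c_{i+1}$ be the projection of $c_i+rv$ onto $B(0,1)$. A *guess* is a uniformly random member of $c_0,\dots,c_J$.

Fix an admissible $A$. Initially $|c_0-\bar x_A|\le R$. Suppose that

$$\beta R/4<|c_i-\bar x_A|\le R.$$

Then $|U|\le1$ when $X\in A$, and $|\mathbb E_AU|\ge\beta/12$. So with conditional probability at least $e^{-O(t)}$ we have $\langle v,\bar x_A-c_i\rangle\ge r$. In that case

$$|c_{i+1}-\bar x_A|^2\le|c_i-\bar x_A|^2-r^2 .$$

At most $J$ consecutive successes bring an iterate within $\beta R/4$ of $\bar x_A$. Thus a guess is that close to $\bar x_A$ with probability at least $\pi_0=e^{-O_\beta(t)}$, uniformly in $A$.

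Take a maximal family of admissible means with pairwise distances greater than $\beta R/2$. The events that a guess is within $\beta R/4$ of each of them are disjoint. So the family has at most $1/\pi_0$ members.

Output $\lceil\pi_0^{-1}(\log(1/\pi_0)+3t)\rceil$ independent guesses. Except with probability $e^{-3t}$, every member of the family is within $\beta R/4$ of one of them. By maximality, every admissible mean is then within $3\beta R/4$ of one. □

### A.6 Restoring an image from a list

**Lemma A.6.** Given a finite nonempty set $\mathcal L$ and $m$ looks with noise level $\epsilon$, one can select $\widehat X\in\mathcal L$ in polynomial time so that

$$|X-\widehat X|\le\operatorname{dist}(X,\mathcal L)+8\epsilon,$$

except with probability $|\mathcal L|^2e^{-m/8}$ conditional on $\omega$.

*Proof.* Assume $|\mathcal L|\ge2$. For distinct $c,c'\in\mathcal L$, put $h=(c-c')/|c-c'|$ and

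$$\Gamma(c,c')=\frac{|X-c|^2-|X-c'|^2}{|c-c'|}=\langle h,c+c'-2X\rangle .$$

Estimate $\Gamma(c,c')$ by replacing $\langle h,X\rangle$ with a median of the numbers $\langle h,Y_j\rangle$. Each of these is within $2\epsilon$ of its mean with probability at least $3/4$. By Hoeffding's inequality, all estimates $\widehat\Gamma$ have error at most $4\epsilon$, except with the stated probability.

Choose $\widehat X$ to minimize $\max_{c'\ne c}\widehat\Gamma(c,c')$ over $c$. For a point $c_*$ nearest to $X$, this maximum is at most $4\epsilon$. So if $\widehat X\ne c_*$, then $\Gamma(\widehat X,c_*)\le8\epsilon$, and

$$|X-\widehat X|^2-|X-c_*|^2\le8\epsilon\big(|X-\widehat X|+|X-c_*|\big).$$

Dividing by the last sum proves the lemma. □

### A.7 Proof of Theorem 5.1

Averaging groups of $\max(1,\lceil\sigma^2/\epsilon^2\rceil)$ looks reduces the noise level to $\epsilon$. We show that, for $\eta\le1/2$, a number $O_\eta(L)$ of these averaged looks gives the error bound

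$$(1+\eta)^2\operatorname{dist}(X,S)+11\epsilon.\tag{4}$$

Running the construction with $\eta/3$ and $\epsilon/11$ then proves the theorem.

*The algorithm.* Let $t$ be the least even integer with $e^t\ge100N/(\eta\epsilon\delta)$, so that $t=O_\eta(L)$. Use the radii $r_l=2^{-l}\ge\epsilon$, $l\ge0$. There are at most $1/\epsilon$ of them. Start with the set of centers $\mathcal A_0=\{0\}$. At level $l$, do the following.

1. For each $c\in\mathcal A_l$, run Lemma A.5 with $R=13r_l$ and $\beta=\eta/13$. Let $\mathcal L_l$ be the union of the outputs.
2. If there is a next level, draw $\lceil e^{2t}\rceil$ new examples and restore each from $\mathcal L_l$ by Lemma A.6. Let $\mathcal A_{l+1}$ be the set of restored points.

Put $\mathcal C=\{0\}\cup\bigcup_l\mathcal L_l$. The restoration rule is Lemma A.6 with the list $\mathcal C$. The distribution $p_x^g$ is the empirical distribution of $\lceil4|\mathcal C|/\delta^4\rceil$ further restored examples.

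Each $\mathcal A_l$ has at most $\lceil e^{2t}\rceil$ points. Hence $|\mathcal C|=e^{O_\eta(t)}$, independently of $n$, and the total cost is as claimed. With $O_\eta(t)$ looks, each use of Lemma A.6 fails with probability at most $e^{-3t}$.

*Good events.* Fix $S$. Call $x_0\in S$ *heavy at level $l$* if $\mu(B(x_0,r_l))\ge e^{-t}$.

The calls to Lemmas A.5 and A.6 within the levels number at most $4e^{2t}/\epsilon$. They all succeed except with probability $4e^{-t}/\epsilon\le\delta/25$.

If $x_0$ is heavy at level $l+1$, the examples drawn to form $\mathcal A_{l+1}$ miss $B(x_0,r_{l+1})$ with probability at most $\exp(-e^t)\le e^{-t}$. A union bound over $x_0$ and $l$ costs at most $\delta/100$. Assume that none of these failures occurs.

*Heavy points have nearby centers.* We claim that every $x_0$ heavy at level $l$ is within $12r_l$ of $\mathcal A_l$. At level zero this holds because $|x_0|\le2$.

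Suppose the claim holds at level $l$, and let $x_0$ be heavy there. Then $B(x_0,r_l)\subset B(c,13r_l)$ for some $c\in\mathcal A_l$. Lemma A.5 gives

$$\operatorname{dist}(\bar x_A,\mathcal L_l)\le\eta r_l\quad\text{for all Borel }A\subset B(x_0,r_l)\text{ with }\mu(A)\ge e^{-t}.\tag{5}$$

Now let $x_0$ be heavy at level $l+1$, and hence at level $l$. Apply (5) to $A=B(x_0,r_{l+1})$. One of the new examples has its image $x$ in $A$, and

$$\operatorname{dist}(x,\mathcal L_l)\le2r_{l+1}+\eta r_l\le3r_{l+1}.$$

Its restoration is within $3r_{l+1}+8\epsilon\le11r_{l+1}$ of $x$, and so within $12r_{l+1}$ of $x_0$. This proves the claim, and (5) holds at every level.

*The list competes with $S$.* Consider the radii $r=(1+\eta)^{-j}\in[\epsilon,1]$, with $j$ an integer. There are at most $3/(\eta\epsilon)$ of them. For each such $r$ and each $x_0\in S$, put

$$A=\{x\in B(x_0,r):\operatorname{dist}(x,\mathcal C)>(1+\eta)r\}.$$

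Suppose $\mu(A)\ge e^{-t}$, and choose $l$ with $r\le r_l<2r$. Then $x_0$ is heavy at level $l$. Since (5) holds for all sets simultaneously, some $z\in\mathcal C$ has $|z-\bar x_A|\le2\eta r$. The mean minimizes expected squared distance, so

$$\mathbb E_A|X-z|^2=\mathbb E_A|X-\bar x_A|^2+|z-\bar x_A|^2\le r^2+4\eta^2r^2\le(1+\eta)^2r^2 .$$

This contradicts the definition of $A$. Hence each of these sets has mass less than $e^{-t}$, and their union has mass at most $3\delta/100$.

For $x\in B(0,1)$ outside this union, we have

$$\operatorname{dist}(x,\mathcal C)\le(1+\eta)^2\max(\operatorname{dist}(x,S),\epsilon).$$

If $\operatorname{dist}(x,S)\le1$, this follows by taking the smallest grid radius that is at least $\operatorname{dist}(x,S)$. Otherwise it follows from $0\in\mathcal C$. Lemma A.6 now gives (4) for a new example, except with probability $\delta/25$. This proves conclusion 1.

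*The generated distribution.* The expected total variation distance between $p_x^g$ and the law of $\widehat X$ is at most $\delta^2/4$. By Markov's inequality, it is at most $\delta/2$ except with probability $\delta/2$. Coupling $\widehat X$ and $X^g$ optimally proves conclusion 2. The failure probabilities in training sum to less than $\delta$.

Finally, take $S$ attaining $Q_{q,N}$. Both distributions lie in the unit ball, so $|X-X^g|\le2$ always. Minkowski's inequality gives the bound on $W_q$. □

### A.8 Proof of Theorem 5.2

In each model we construct looks and apply Theorem 5.1.

*Block-Pixels.* Let $m$ be a sufficiently large multiple of $L$, rounded up. Let $\beta_0$ be the law of $m$ independent Bernoulli variables with mean $(1-p)/m$. By Bernoulli's inequality, $\beta_0$ gives the all-zero vector probability at least $p$. Hence $(\beta_0-p\delta_0)/(1-p)$ is a probability distribution, where $\delta_0$ is the point mass at that vector.

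For each nonzero observed coordinate $y_i$, independently draw $(b_{i1},\dots,b_{im})$ from this distribution. For the other coordinates set these variables to zero. Define

$$(Y_j)_i=\frac{m}{1-p}\,b_{ij}\,y_i .$$

If $x_i\ne0$, then given $x$ the vector $(b_{ij})_j$ has law $\beta_0$. If $x_i=0$, coordinate $i$ of every look is zero. Thus the looks are conditionally independent and unbiased. Their covariance is diagonal, with entries at most $m/((1-p)n)$. This is at most $\epsilon^2$ under the stated condition.

*Convolve+Noise.* Take $m$ as above. Draw independent standard Gaussian vectors $g_1,\dots,g_m$, with average $\bar g$. Use the standard Gaussian splitting

$$Y_j=K^{-1}\big(y+\nu\sqrt m\,(g_j-\bar g)\big).$$

Given $x$, these vectors are jointly Gaussian and uncorrelated, hence independent. They have mean $x$ and covariance at most $(m\nu^2/\lambda^2)I$, which is at most $\epsilon^2I$ under the stated condition.

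*Random-Rows.* The look $Y=ya$ has mean $x$. For a unit vector $v$, Cauchy–Schwarz gives

$$\mathbb E\langle Y,v\rangle^2\le\mathbb E\big[\langle a,v\rangle^2\langle a,x\rangle^2\big]+\nu^2\le\kappa+\nu^2 .$$

*Bounded-Linear.* Take $Y=H^{-1/2}A^\top y$, with the inverse taken on the range of $H$. Its mean is $H^{1/2}x$, and $|H^{1/2}x|^2=\mathbb E|Ax|^2\le1$. For a unit vector $v$,

$$\mathbb E\langle Y,v\rangle^2\le\mathbb E|AH^{-1/2}v|^2\le1 .$$

Apply Theorem 5.1 to $H^{1/2}X$ and map the outputs back by $H^{-1/2}$. This does not increase any error.

*Finite-Output.* On seeing the symbol $y$, let $Y$ be the $y$-th basis vector divided by $\sqrt{\kappa\pi(y)}$. Its mean is $P_x/\sqrt{\kappa\pi}$, which has norm at most one. Its second-moment matrix is $\operatorname{diag}(P_x/(\kappa\pi))\preceq I$. Apply Theorem 5.1 with accuracy $\epsilon/\sqrt\kappa$ and undo the scaling. Projecting the outputs onto the probability simplex, in the stated norm, does not increase any error. □

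### A.9 Proof of Theorem 5.3

The binary entropy of $1/10$ is less than $0.47$. By the Gilbert–Varshamov bound, for large $\ell$ there is a linear code $G\subset\mathbb F_2^\ell$ of dimension $\lfloor\ell/2\rfloor$ whose dual has minimum distance greater than $\ell/10$. The Hamming balls of radius $\ell/10$ around $G$ contain at most $2^{0.97\ell}$ words. So some word $v$ has distance greater than $\ell/10$ from $G$.

The uniform distributions on $G$ and on $G+v$ have at most $N$ atoms each. Both have uniform marginals on every set of at most $\ell/10$ coordinates.

Encode each bit by $b=\lceil100\epsilon^2n/\ell\rceil$ identical pixels of value $\pm n^{-1/2}$, and give the remaining pixels a fixed value. This is possible because $b\ell\le200\epsilon^2n\le n$. Images from the two distributions have squared distance greater than $4b\ell/(10n)\ge40\epsilon^2$. The distributions are therefore more than $6\epsilon$ apart in $W_1$.

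Given the mask, the two measurement laws agree unless at least $j=\lfloor\ell/10\rfloor+1$ of the $b\ell$ encoding pixels are kept. Put $\varrho=6000\epsilon^2(1-p)n/\ell$. If $\varrho<1$, that event has probability at most

$$\binom{b\ell}{j}(1-p)^j\le\left(\frac{e\,b\ell(1-p)}{j}\right)^j\le\varrho^{\ell/10}.$$

The laws of $s$ measurements are then within total variation distance $s\varrho^{\ell/10}$. The estimator distinguishes them with probability at least $2/3$, so this distance is at least $1/3$.

If $\varrho\ge1$, the bound holds because at least one measurement is necessary. □

### A.10 Proof of Corollary 5.4

Let $\mu$ be supported on $\mathcal M$. Put $M=\lceil s/\epsilon\rceil$ and $N=M\lceil\log(1/\epsilon)\rceil$. We show that $Q_{1,N}\le\Delta+3\epsilon$. Theorem 5.1 with $\delta=\epsilon$, followed by a constant rescaling of $\epsilon$, then gives the result.

Draw $x_1,\dots,x_M$ independently from $\mu$, and let $\mu'$ be their empirical distribution. Give the clean estimator the points at $s$ independent uniform indices. Its output $\widetilde\mu$ satisfies $\mathbb EW_1(\widetilde\mu,\mu')\le\Delta$. After projection, we may assume that $\widetilde\mu$ is supported on the unit ball. Let $S$ consist of $N$ independent draws from $\widetilde\mu$.

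An optimal coupling writes $\widetilde\mu=M^{-1}\sum_i\pi_i$ for probability measures $\pi_i$ with

$$\frac1M\sum_i\int|y-x_i|\,d\pi_i(y)=W_1(\widetilde\mu,\mu').$$

Each component $\pi_i$ contributes a point to $S$, except with probability at most $e^{-N/M}\le\epsilon$. Hence

$$\mathbb E\,\frac1M\sum_i\operatorname{dist}(x_i,S)\le\Delta+2\epsilon .$$

At least $(1-\epsilon)M$ indices were not shown to the estimator. Conditional on the chosen indices, each of their points has law $\mu$ and is independent of $S$. Its expected distance to $S$ is therefore at least $Q_{1,N}$. So $(1-\epsilon)Q_{1,N}\le\Delta+2\epsilon$, and $Q_{1,N}\le1$ finishes the proof. □
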